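# ANCILLARY STATISTICS WHICH DO NOT DEPEND ON THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Conditional inference needs a statistic whose distribution is free of the parameter. In the circle model and the Nile problem of Fisher (1956), one function of the sample mean $\bar x$ has this property for every number $N$ of observations. Its level sets foliate the enveloping exponential family, so the ancillary belongs to the geometry of the model. The known approximate ancillaries of high order contain $N$ explicitly. The difference matters in normal regression with unknown error variance, for example, since the variance there plays the part of $1/N$. We ask how nearly ancillary a single smooth function of $\bar x$ can be.

Approximate ancillaries were developed by Efron and Hinkley (1978), Cox (1980), Barndorff-Nielsen (1980), Amari (1982) and McCullagh (1984). Skovgaard (1985, 1986), using the method of Chernoff (1949), obtained ancillaries of any order by corrections depending on $N$. The modified signed likelihood ratio of Barndorff-Nielsen (1986) also depends on $N$. Fraser, Fraser and Staicu (2010) gave a geometrical construction of second order, and Kagan and Malinovsky (2013) discussed the exact problem. Our question comes from Section 4.2 of Amari (1987). He found that the coordinates of the ancillary submanifolds can be made second-order ancillary after a bias correction, but in general not third-order ancillary. He interpreted this as a limitation of functions which do not depend on $N$.

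The present paper shows that the limitation depends on the dimension of the statistic. We consider an $m$-dimensional model in an $n$-dimensional regular exponential family in which $\bar x$ has a bounded density for large $N$. Chapter 2 gives the definitions and expansions. Chapters 3 and 4 use orthonormal normal fields along the model, which always exist when the parameter space is $R^m$.

Chapter 3 shows that there is no limitation in any dimension below $n-m$: one smooth function of $\bar x$ is ancillary to all orders at once. In particular, the Efron–Hinkley statistic of a one-parameter model with nonvanishing curvature can be corrected to all orders without using $N$, provided $n\ge3$.

Chapter 4 treats the full dimension $n-m$. When $n-m\ge2$, the second order is always attainable without a bias correction. The third is attainable exactly when the Bartlett factor of the model is constant.

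Chapter 5 treats compact connected models without boundary for which $n-m=1$. Such a model attains all orders only if, up to an affine transformation, the exponential family is spherically symmetric and the model is a sphere about its centre. Thus ancillarity forces a group on the whole enveloping family.

## 2. FIXED STATISTICS AND THEIR EXPANSIONS

### 2.1 Definitions

Let $S$ be the family of densities $\exp\{\theta\cdot x-\psi(\theta)\}$ with respect to a measure $\mu$ on $R^n$. We assume the following throughout.

**A1.** The set $\Theta=\{\theta:\psi(\theta)<\infty\}$ is nonempty and open.

**A2.** For each $\theta\in\Theta$, the sum of sufficiently many observations has a bounded Lebesgue density.

The map $\eta=\nabla\psi(\theta)$ is an analytic diffeomorphism of $\Theta$ onto the interior $C$ of the convex support of $\mu$ (Barndorff-Nielsen, 1978). Let $\phi$ be the Legendre transform of $\psi$. The Kullback–Leibler divergence is
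$$D(x,\theta)=\phi(x)+\psi(\theta)-\theta\cdot x,\qquad x\in C. \tag{2.1}$$
By A2, every hyperplane has measure zero. At a boundary point $x$ of $C$, dominated convergence therefore shows that $\theta\cdot x-\psi(\theta)\to\infty$ as $\theta$ recedes along an outward normal. Since $\phi$ is lower semicontinuous, it tends to infinity at the boundary of $C$.

We use the saddle-point expansion of the density of $\bar x$ (Barndorff-Nielsen and Cox, 1979; Jensen, 1995). For every $l$, this density is
$$\Big(\frac N{2\pi}\Big)^{n/2}\{\det\phi''(x)\}^{1/2}e^{-ND(x,\theta)}\Big\{1+\sum_{j=1}^l c_j(x)N^{-j}+O(N^{-l-1})\Big\}. \tag{2.2}$$
Here the $c_j$ are smooth, the last factor does not depend on $\theta$, and the remainder is uniform on compact subsets of $C$.

Let $M=\{\theta(u)\}$ be a connected smooth imbedded submanifold of $\Theta$ of dimension $m$, where $1\le m<n$. We identify it with its image $\{\eta(u)\}$ in $C$. Its metric is $g_{ab}=\partial_a\theta\cdot\partial_b\eta$. Near $M$, the likelihood equation
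$$\partial_a\theta(\hat u)\cdot\{x-\eta(\hat u)\}=0$$
defines a smooth projection $\hat u(x)$ onto $M$. We call
$$W(x)=2D\{x,\theta(\hat u(x))\}$$
the deviance. Functions defined near $M$ are extended measurably in any manner. All order estimates are locally uniform in $u$.

A *fixed statistic* of dimension $k$ is a measurable map $t:R^n\to R^k$, not depending on $N$, which is a smooth submersion near $M$ and vanishes on $M$. Necessarily $k\le n-m$. We call $t$ *full* when $k=n-m$, in which case $(\hat u,t)$ is a coordinate system near $M$.

Following Amari (1987), we say that $t$ is *ancillary of order $q$* when the Fisher information about $u$ in $t(\bar x)$ is $O(N^{-q})$. The requirement $t=0$ on $M$ is only a normalization. Indeed, $t(\bar x)$ converges to $t(\eta(u))$, so a first-order ancillary must be constant on $M$.

### 2.2 A criterion for the order

Put $\varepsilon=N^{-1/2}$. For small $v$, let
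$$J(u,v)=\min\{D(x,\theta(u)):\ t(x)=v,\ x\text{ near }\eta(u)\}.$$
As a function of $v$, it has a nondegenerate minimum $0$ at $v=0$.

**Lemma 2.1.** For a fixed statistic $t$, there are smooth functions $L_{-1}=-J,L_0,L_1,\ldots$ of $(u,v)$ with the following properties. Define $f_p$ by the formal identity
$$\sum_{p\ge0}\varepsilon^pf_p(u,z)=(2\pi)^{-k/2}\exp\Big\{\sum_{j\ge-1}\varepsilon^{2j}L_j(u,\varepsilon z)\Big\}. \tag{2.3}$$

(i) For every $q\ge1$, the distribution of $\sqrt N\,t(\bar x)$ differs from $\sum_{p<q}\varepsilon^pf_p\,dz$ by $O(\varepsilon^q)$ in total variation.

(ii) The statistic is ancillary of order $q$ if and only if $f_0,\ldots,f_{q-1}$ do not depend on $u$. Equivalently, the Taylor coefficient $L_{j,I}(u)$ of $v^I$ in $L_j$ is constant whenever $2j+|I|<q$.

*Proof.* Complete $v=t(x)$ to coordinates $(y,v)$ on a small box $U$ about $\eta(u_0)$. For $u$ near $u_0$ and small $v$, the divergence has a unique minimum in $y$, which is interior and nondegenerate. Apply Laplace's method to (2.2). The density of $t(\bar x)$ restricted to the event $\bar x\in U$ is
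$$\pi_N(u,v)=\Big(\frac N{2\pi}\Big)^{k/2}e^{-NJ(u,v)}\Big\{\sum_{j\le l}b_j(u,v)N^{-j}+O(N^{-l-1})\Big\}, \tag{2.4}$$
with smooth $b_j$ and $b_0>0$.

Differentiation in $u^a$ multiplies the integrand by $N\partial_a\theta\cdot(x-\eta(u))$. Hence the derivative of the last factor in (2.4) also has a uniform expansion. Integration in $u$ identifies it with the termwise derivative.

Define $L_0=\log b_0,L_1,\ldots$ by taking the logarithm of that factor. The event
$$G_N=\{\bar x\in U,\ \sqrt N|t(\bar x)|\le\log N\}$$
fails with probability smaller than any power of $1/N$, because $x$ has exponential moments. Taylor expansion of (2.4) at $v=\varepsilon z$, for $|z|\le\log N$, gives (i). It also gives
$$\partial_a\log\pi_N=\sum_{2j+|I|<q}\varepsilon^{2j+|I|}\,\partial_aL_{j,I}(u)\,z^I+O\{\varepsilon^q(1+|z|)^{q+2}\}. \tag{2.5}$$

The two conditions in (ii) are equivalent by (2.3). Suppose that they hold. Consider the statistic which reports whether $G_N$ occurs, together with $t$ if it does and $\bar x$ if it does not. It determines $t$. The event $G_N$ contributes $O(\varepsilon^{2q})$ to its information by (2.5), and the complement contributes less than any power of $1/N$. Hence $t$ is of order $q$.

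Conversely, let $t$ be of order $q$. For bounded $h$, the Cauchy–Schwarz inequality gives $\partial_aE_u[h(\sqrt N t)]=O(\varepsilon^q)$. By (i), $\int hf_p\,dz$ is then constant in $u$ for $p<q$. ∎

**Lemma 2.2.** Let $t'=t+\delta$, where $\delta$ is smooth near $M$ and is $O(\mathrm{dist}(x,M)^{p+1})$, with $p\ge1$. Let $(Z,Y)$ have the limit distribution of $(N^{1/2}t,N^{(p+1)/2}\delta)$, and put $V(z)=E[Y\mid Z=z]$. Then the expansion of $t'$ has the terms
$$f_i'=f_i\quad(i<p),\qquad f_p'=f_p-\operatorname{div}(f_0V). \tag{2.6}$$

*Proof.* Let $h$ be smooth with compact support. The variable $\varepsilon^{-p}\{h(\sqrt Nt')-h(\sqrt Nt)\}$ converges in law to $\nabla h(Z)\cdot Y$. It is bounded by a constant times $|\sqrt N(\bar x-\eta(u))|^{p+1}$, so its expectation converges to $\int\nabla h\cdot Vf_0\,dz$. Now integrate by parts and use Lemma 2.1(i). ∎

## 3. ANCILLARITY TO ALL ORDERS BELOW THE FULL DIMENSION

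### 3.1 Construction

Let $e_1(u),\ldots,e_k(u)$ be smooth orthonormal normal fields along $M$, written in $\theta$-coordinates. The standardized residual $t_0$ has the components
$$t_{0\kappa}(x)=e_\kappa(\hat u)\cdot\{x-\eta(\hat u)\}. \tag{3.1}$$
It is a fixed statistic, and its $f_0$ is the standard normal density $\omega(z)$.

The usual Cornish–Fisher corrections of $t_0$ are polynomials in $t_0$ and $1/N$. When $k<n-m$, the unused part of the deviance is of size $1/N$ and can take the place of $1/N$. This is studentization in the manner of Welch (1947) and Chernoff (1949), applied to the sample size itself.

**Theorem 3.1.** Let $t_0$ be given by (3.1), with $k<n-m$. There is a fixed statistic
$$t=t_0+O(\mathrm{dist}(x,M)^2)$$
which is ancillary of every order. Moreover, for every $q$, the distribution of $\sqrt N\,t(\bar x)$ is within $O(N^{-q})$ of the standard normal distribution in total variation.

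*Proof.* Put $\sigma=W-|t_0|^2$, which is smooth and is $O(\mathrm{dist}(x,M)^2)$. The limit $\xi$ of $\sqrt N(\bar x-\eta(u))$ is standard normal for the Fisher metric. The limit of $NW$ is the squared length of the normal component of $\xi$. The limit of $\sqrt Nt_0$ consists of $k$ orthonormal coordinates of that component. Hence
$$(\sqrt N\,t_0,\ N\sigma)\longrightarrow(Z,X), \tag{3.2}$$
where $X$ is independent of $Z$ and is chi-squared with $n-m-k\ge1$ degrees of freedom. In particular, all the moments $\chi_j=E[X^j]$ are positive.

Let $p\ge1$. Suppose that we have $t_{p-1}=t_0+O(\mathrm{dist}(x,M)^2)$ with $f_0=\omega$ and $f_i=0$ for $1\le i<p$. Then $f_p=\omega P_p$, where $P_p(u,z)$ is the coefficient of $\varepsilon^p$ in the exponent of (2.3). Its monomials have degrees $p-2j$ with $j\ge-1$. Also $\int\omega P_p\,dz=0$ by Lemma 2.1(i).

The operator $\nabla^2-z\cdot\nabla$ multiplies a Hermite polynomial of degree $i$ by $-i$. We can therefore solve
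$$\nabla^2Q-z\cdot\nabla Q=P_p$$
by a polynomial $Q$ of degree at most $p+2$, of the parity of $p$, and smooth in $u$. The field $V=\nabla Q$ satisfies $\operatorname{div}(\omega V)=\omega P_p$. It has the form
$$V(u,z)=\sum_{j\ge0}V_j(u,z),$$
where $V_j$ is a homogeneous polynomial field of degree $p+1-2j$. Define
$$t_p=t_{p-1}+\delta_p,\qquad \delta_p=\sum_{j\ge0}V_j(\hat u,t_0)\,\frac{\sigma^j}{\chi_j}. \tag{3.3}$$

This correction does not contain $N$, and it is $O(\mathrm{dist}(x,M)^{p+1})$. By (3.2), $N^{(p+1)/2}\delta_p$ has the limit $\sum_jV_j(u,Z)X^j/\chi_j$. The conditional mean of this limit given $Z$ is $V(u,Z)$. By Lemma 2.2, $t_p$ has $f_1=\cdots=f_p=0$.

The corrections vanish on $M$ to increasing orders. Borel's lemma, with a partition of unity on $M$, gives a smooth $t$ such that
$$t-t_p=O(\mathrm{dist}(x,M)^{p+2})\quad\text{for every }p.$$
By Lemma 2.2, $t$ has $f_0=\omega$ and $f_p=0$ for all $p\ge1$. Both assertions follow from Lemma 2.1. ∎

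For example, let $x$ be normal with unit covariance in $R^3$, with its mean on a curve of curvature $\gamma>0$. Let $v_1$ and $v_2$ be the principal normal and binormal components of the residual. The usual bias correction of $v_1$ is $v_1+\gamma(\hat u)/(2N)$. The first step of (3.3) gives $v_1+\gamma(\hat u)v_2^2/2$ instead.

### 3.2 Recovery of information

Let $H_{ab}$ be the exponential curvature of $M$, that is, the normal component of $\partial_a\partial_b\theta$.

**Theorem 3.2.** In Theorem 3.1, suppose that every $H_{ab}$ lies in the span of $e_1,\ldots,e_k$. Then $(\hat u,t)$ loses only $O(N^{-1})$ of the Fisher information.

*Proof.* Write $H_{ab}=H_{ab}^\kappa e_\kappa$, with summation over repeated indices. For $\bar x$ near $\eta(u)$, the likelihood equation shows that the score divided by $N$ is
$$\partial_a\theta(u)\cdot\{\eta(\hat u)-\eta(u)\}+\{\partial_a\theta(u)-\partial_a\theta(\hat u)\}\cdot\{\bar x-\eta(\hat u)\}.$$
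This differs by $O(|\bar x-\eta(u)|^3)$ from
$$A_a(\hat u,t)=\partial_a\theta(u)\cdot\{\eta(\hat u)-\eta(u)\}+(u-\hat u)^bH^\kappa_{ab}(\hat u)t_\kappa.$$
Replace $A_a$ by zero outside a compact neighborhood of $(u,0)$. The estimate then holds for all $\bar x$.

The loss of information is the expected conditional covariance of the score. It is therefore at most the mean square error of $NA_a$, which is
$$O(N^2E|\bar x-\eta(u)|^6)=O(N^{-1}).\qquad∎$$

When $m=1$, $n\ge3$ and the curvature does not vanish, take $k=1$ and let $e_1$ be the direction of the curvature. Then $t_0$ is the Efron–Hinkley statistic. Its corrected version is ancillary to all orders and still recovers the information of order one lost by $\hat u$.

## 4. FULL ANCILLARIES AND THE BARTLETT FACTOR

### 4.1 Roots of the deviance

A full statistic leaves no part of the deviance unused. We call a full statistic a *root* when $|t|^2=W$ near $M$. The next theorem shows that it suffices to study roots.

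**Theorem 4.1.** If some full fixed statistic is ancillary of order $q\ge1$, then some root is ancillary of order $q$.

*Proof.* Use the coordinates $(y,v)=(\hat u,t)$, and put
$$\Phi(u,y,v)=D\{x(y,v),\theta(u)\}.$$
Then $J(u,v)=\Phi(u,y^*,v)$, where the minimizer $y^*(u,v)$ is smooth and $y^*(u,0)=u$.

By Lemma 2.1, the Taylor polynomial $J_0(v)$ of $J$ of degree $q+1$ does not depend on $u$. Since $\partial_y\Phi=0$ at $y^*$, we have
$$(\partial_u\Phi)(u,y^*,v)=\partial_uJ(u,v)=O(|v|^{q+2}).$$
The likelihood equation says that $(\partial_u\Phi)(u,u,v)=0$. Moreover, $(\partial_y\partial_u\Phi)(u,u,0)=-g$ is invertible. Hence $y^*-u=O(|v|^{q+2})$, and
$$\tfrac12W(x(u,v))=\Phi(u,u,v)=J_0(v)+O(|v|^{q+2}).$$

By the Morse lemma, $2J_0(v)=|R(v)|^2$ for a local diffeomorphism $R$. Replacing $t$ by $R(t)$ cannot increase its information. We may therefore assume that $W=|t|^2+O(|t|^{q+2})$. Taylor's formula with integral remainder gives
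$$W=t^{T}\{I+\Xi(\hat u,t)\}t,$$
where $\Xi$ is smooth, symmetric and $O(|t|^q)$. The statistic $(I+\Xi)^{1/2}t$ is a root, and it differs from $t$ by $O(|t|^{q+1})$. It is of order $q$ by Lemmas 2.1 and 2.2. ∎

### 4.2 The second and third orders

Let $k=n-m$, and suppose that the normal bundle of $M$ is trivial, as it must be if a full statistic exists. Theorem 4.1, applied to (3.1) with $q=1$, gives a root.

For a root we have $J=|v|^2/2$, because locally $D(x,\theta(u))\ge W(x)/2$, with equality when $\hat u(x)=u$. Hence $L_{-1}$ contributes only to $f_0=\omega$ in (2.3). Since $\int f_2\,dz=0$, the next two terms have the form
$$f_1=\omega(z)\,\lambda(u)\cdot z,\qquad f_2=\omega(z)\Big\{P(u,z)+\frac{\beta(u)}{2k}(|z|^2-k)\Big\}, \tag{4.1}$$
where $P$ is a harmonic quadratic form.

Average (4.1) over spheres. Up to $o(N^{-1})$, the distribution of the likelihood ratio statistic $NW$ has the chi-squared density at $w$ multiplied by $1+\beta(w-k)/(2kN)$. Thus $\beta$ does not depend on the choice of root, and $1+\beta/(kN)$ is the Bartlett factor for testing $M$ in $S$.

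**Theorem 4.2.** Let the normal bundle of $M$ be trivial.

(i) If $n-m\ge2$, a full fixed statistic of order 2 always exists. One of order 3 exists if and only if $\beta$ is constant.

(ii) If $n-m=1$, a fixed statistic of order $q$ exists if and only if the signed root $r$ of $W$ is of order $q$. For $q=2$, this means that $\lambda$ is constant. For $q=3$, it means that $\lambda$ and $\beta$ are constant.

*Proof.* When $n-m=1$, the only roots are $\pm r$. Part (ii) and the necessity in (i) therefore follow from Theorem 4.1, Lemma 2.1 and (4.1).

Let $k\ge2$. For a harmonic polynomial $Q(u,z)$, homogeneous of degree $p\ge1$ in $z$, put
$$V=\frac{pQz-|z|^2\nabla Q}{p(p+k-2)}.$$
Then $z\cdot V=0$ and $\operatorname{div}V=Q$, so that $\operatorname{div}(\omega V)=\omega Q$.

Apply the time-one flow of $V(\hat u,\cdot)$ to a root $t$. The flow preserves length, so the result is again a root. It equals $t+V(\hat u,t)+O(|t|^{p+2})$. By Lemma 2.2, this operation subtracts $\omega Q$ from $f_p$ and preserves the earlier terms.

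Taking $p=1$ and $Q=\lambda\cdot z$ gives a root with $f_1=0$, which is of order 2. Taking next $p=2$ removes the harmonic part of the new $f_2$. What remains is independent of $u$ when $\beta$ is constant. ∎

The use of flows tangent to spheres comes from the isochoric Morse lemma of Colin de Verdière and Vey (1979).

## 5. RIGIDITY OF CLOSED HYPERSURFACES

### 5.1 Spherical models

We may transform $x$ by an invertible affine map, and we may replace $\mu$ by any member of $S$, without changing the statistical problem. We call $(S,M)$ *spherical* when, after these operations, $\mu$ is invariant under the orthogonal group and $M=\{|\theta|=1\}$. Fisher's circle model and the von Mises–Fisher model with known positive concentration are examples.

**Theorem 5.1.** Let $S$ satisfy A1 and A2, with $n\ge2$. Let $M$ be a compact connected smooth hypersurface of $\Theta$ without boundary. The following are equivalent.

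(i) For each $q$, some fixed statistic is ancillary of order $q$.

(ii) Some fixed statistic is exactly ancillary for every $N$.

(iii) The pair $(S,M)$ is spherical.

Under (iii), $|\eta(u)|$ is a positive constant, and $|x|-|\eta(u)|$ satisfies (ii). Clearly (ii) implies (i). We assume (i) and prove (iii) in Sections 5.2–5.4.

When $S$ is the normal location family, the argument reduces to the theorem that a closed hypersurface with constant principal curvatures is a sphere (Segre, 1938). Related rigidity theorems for heat flow are due to Magnanini, Prajapat and Sakaguchi (2006) and Savo (2017). We borrow the use of focal points from this theory. In our problem, however, the ambient geometry is unknown, and its symmetry is part of the conclusion.

### 5.2 An identity along the mixture geodesics

Let $\nu(u)$ be a unit normal field in $\eta$-coordinates, so that
$$\nu\cdot\partial_a\theta=0,\qquad \nu^T\phi''(\eta(u))\nu=1.$$
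From now on, $H$ denotes the matrix $(\nu\cdot\partial_a\partial_b\theta)$. Put
$$x(u,s)=\eta(u)+s\nu(u),\qquad r(u,s)=\operatorname{sgn}(s)\,[2D\{x(u,s),\theta(u)\}]^{1/2}.$$
These are defined on the whole interval $I_u$ of values $s$ for which $x(u,s)\in C$.

The divergence is analytic in $s$, has positive second derivative, and tends to infinity at both ends of $I_u$. Hence $s\mapsto r(u,s)$ is an analytic diffeomorphism of $I_u$ onto $R$. For small $s$, it is the signed root of the deviance.

**Lemma 5.2.** There is an analytic function $B$ on $R$ such that, for all $u$ and all $s\in I_u$,
$$\frac{\det\phi''(x(u,s))}{\det\phi''(\eta(u))}\cdot\frac{\det(I-sg^{-1}H)}{(\partial_sr)^2}=B(r(u,s)). \tag{5.1}$$

*Proof.* We calculate $b_0$ in (2.4) for the signed root. The Hessian of $u'\mapsto D\{x(u,s),\theta(u')\}$ at $u'=u$ is the observed information $g-sH$. We also have $\partial_b\theta\cdot\partial_ax=g_{ab}-sH_{ab}$.

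Put $e=\phi''(\eta(u))\nu$. The basis $(\partial_b\theta,e)$ has Gram matrix $\operatorname{diag}(g,1)$ for the metric $\psi''$. Pairing it with $(\partial_ax,\nu)$ shows that, for small $s$, the Jacobian of $(u,r)\mapsto x$ is
$$\frac{\det(g-sH)}{\{\det g\,\det\phi''(\eta(u))\}^{1/2}\,\partial_sr}.$$

In the notation of Theorem 4.1, the function $\Phi(u,y,r)-r^2/2$ is locally nonnegative and vanishes at $y=u$. Its Hessians in $y$ and in $u$ therefore agree there. Laplace's method thus contributes the factor $\det(g-sH)^{-1/2}$. Together with the factor $\{\det\phi''(x)\}^{1/2}$ from (2.2), this shows that $b_0^2$ is the left side of (5.1).

By Theorem 4.2(ii), the signed root is ancillary of every order. By Lemma 2.1, the Taylor series of $b_0^2$ at $r=0$ does not depend on $u$. For each $u$, the left side of (5.1) is an analytic function of $r$ on the whole real line. These functions must therefore coincide. ∎

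The factor $b_0$ is the one underlying the modified root of Barndorff-Nielsen (1986). We shall use (5.1) far from $M$, where its left side vanishes.

### 5.3 The normal geodesics meet at one point

**Lemma 5.3.** The model $M$ bounds a convex body $\Omega\subset\Theta$. There are a point $x_*\in C$, a smooth function $s_1(u)>0$ and a constant $r_1>0$ such that
$$x(u,s_1(u))=x_*,\qquad r(u,s_1(u))=r_1,\qquad H=g/s_1.$$

*Proof.* Take any $x_0\in C$, and let $u_0$ maximize $D(x_0,\theta(u))$. Then $x_0=x(u_0,s_0)$ for some $s_0\in I_{u_0}$, and $g-s_0H$ is negative semidefinite at $u_0$. Orient $\nu$ so that $s_0>0$. At $u_0$, all $m$ zeros of $\det(I-sg^{-1}H)$ lie in $(0,s_0]$.

By (5.1), $B$ has $m$ positive zeros, counted with multiplicity. By (5.1) again, $H$ is positive definite at every $u$. Now $H$ is a positive multiple of the Euclidean second fundamental form of $M$ in $\theta$-coordinates. Hadamard's theorem says that a compact connected imbedded hypersurface with definite second fundamental form bounds a convex body. This body $\Omega$ lies in $\Theta$, since $\Theta$ is convex.

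Let $r_1$ be the least positive zero of $B$, and let $d\ge1$ be its multiplicity. Define the smooth function $s_1(u)$ by $r(u,s_1)=r_1$, and put $x_*(u)=x(u,s_1(u))$. The matrix $g-s_1H$ is everywhere positive semidefinite with nullity $d$. We have
$$D\{x_*(u),\theta(u)\}=r_1^2/2,\qquad \partial_b\theta\cdot\{x_*(u)-\eta(u)\}=0.$$
Differentiation gives
$$\{\nabla\phi(x_*)-\theta(u)\}\cdot\partial_ax_*=0,\qquad \partial_b\theta\cdot\partial_ax_*=g_{ab}-s_1H_{ab}. \tag{5.2}$$
The vectors $\partial_b\theta$ and $\nabla\phi(x_*)-\theta(u)$ form a basis, because the last one has a positive pairing with $\nu$. Hence
$$\ker dx_*=\ker(g-s_1H), \tag{5.3}$$
and $x_*$ has constant rank $m-d$. It remains to prove that $d=m$.

Suppose that $d<m$. Choose an interior point $\theta_0$ of $\Omega$, and let $u_1$ maximize $D(x_*(u),\theta_0)$. Put $x_1=x_*(u_1)$, and let $\Lambda$ be the component of $x_*^{-1}(x_1)$ containing $u_1$. By the constant rank theorem, $\Lambda$ is a compact $d$-dimensional submanifold. Near each point of $\Lambda$, the map $x_*$ is a submersion onto an $(m-d)$-dimensional submanifold through $x_1$. The germ $F$ of this submanifold at $x_1$ is locally constant along $\Lambda$, and hence is the same throughout $\Lambda$.

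Let $E$ be the set of $\theta\in R^n$ for which $x_1$ is a critical point of $\phi(x)-\theta\cdot x$ on $F$. It is an affine space of dimension $d+1$. For $\theta\in E$, let $Q_\theta$ be the Hessian on $F$ at this critical point. It depends affinely on $\theta$. By the choice of $u_1$, we have $\theta_0\in E$, and $Q_{\theta_0}$ is negative semidefinite.

By (5.2), $\Lambda\subset M\cap E$. Since $E$ passes through an interior point of $\Omega$, the set $M\cap E$ is a $d$-dimensional sphere. It is connected, so $\Lambda=M\cap E$. In particular, $\theta_0$ is a convex combination of two points of $\Lambda$.

Finally, consider the function $(u',u)\mapsto D\{x_*(u'),\theta(u)\}$. Both its partial gradients vanish on the diagonal. Differentiating along the diagonal shows that its Hessian in $u'$ equals its Hessian in $u$, which is $g-s_1H$. Thus, for $u\in\Lambda$, the pullback of $Q_{\theta(u)}$ by $dx_*$ is $g-s_1H$. By (5.3), $Q_{\theta(u)}$ is positive definite. Hence so is the convex combination $Q_{\theta_0}$, a contradiction. ∎

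### 5.4 Symmetry of the model and of the family

Translate $x$ so that $x_*=0$, and take for $\mu$ the member of $S$ with mean zero. Then $\psi$, $\phi$ and their gradients vanish at the origin. On $M$, the function $\psi(\theta)=D(0,\theta)$ has the constant value $c=r_1^2/2$. By strict convexity, its minimum point $0$ is interior to $\Omega$, and $\eta(u)$ is an outward normal of $\Omega$.

Let $h(x)=\max_{\theta\in\Omega}\theta\cdot x$, and put
$$\rho_0=h(\eta(u))=\theta(u)\cdot\eta(u),\qquad y=\eta(u)/\rho_0.$$
As $u$ varies, $y$ runs over the whole surface $\{h=1\}$. Write the normal geodesic as $x=\rho y$, so that $s=s_1(1-\rho/\rho_0)$. With $w(\rho)=\phi(\rho y)$, we have
$$\frac{r^2}2=c-(\rho-w),\qquad r\,\partial_sr=\frac{\rho_0}{s_1}(1-w'),\qquad \det(I-sg^{-1}H)=\Big(\frac\rho{\rho_0}\Big)^m.$$

The function $B$ has a zero of order exactly $m$ at $r_1$. Near this zero we can write
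$$B(r)/r^2=B_0\,\tau^me^{\Gamma(\tau)},\qquad \tau=c-r^2/2,$$
where $B_0>0$, $\Gamma$ is analytic and $\Gamma(0)=0$. For small $\rho$ of either sign, (5.1) becomes
$$\det\phi''(\rho y)=K(u)\,(1-w')^2(1-w/\rho)^m\,e^{\Gamma(\rho-w)}, \tag{5.4}$$
where
$$K(u)=B_0\,\rho_0^{\,n+1}s_1^{-2}\det\phi''(\eta(u)).$$
We draw three conclusions from (5.4).

First, putting $\rho=0$ shows that $K(u)=\det\phi''(0)$ is constant. Since $\eta=-s_1\nu$, we have $s_1^2=\eta^T(\psi'')^{-1}\eta$. The Euclidean Gauss–Kronecker curvature of the level surface $M$ of $\psi$ is
$$K_G=\frac{\det\psi''\;\eta^T(\psi'')^{-1}\eta}{|\eta|^{n+1}}.$$
Therefore, in every linear coordinate system,
$$K_G=\text{const}\cdot h(\eta/|\eta|)^{n+1}. \tag{5.5}$$

Second, take the logarithmic derivative of (5.4) at $\rho=0$. If $\ell$ is the differential of $\log\det\phi''$ at the origin, we obtain
$$\Big(2+\frac m2\Big)y^T\phi''(0)y+\ell(y)=\Gamma'(0).$$
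Thus the closed surface $\{h=1\}$ lies on an ellipsoid, and so coincides with it. The body $\Omega$ is the polar of $\{h\le1\}$, and is therefore also an ellipsoid. Make $\Omega$ a unit ball by a linear transformation. Then $K_G$ is constant, so (5.5) shows that $h$ is constant on unit vectors. The ball is consequently centred at the origin:
$$M=\{|\theta|=1\},\qquad h(x)=|x|.$$
(This also follows from (5.5) by the Blaschke–Deicke theorem; see Deicke, 1953.)

Third, $y$ now runs over the unit sphere, so (5.4) holds both at $(\rho,y)$ and at $(-\rho,-y)$. The two left sides are equal. Equating the right sides gives
$$2\log\frac{1+w'}{1-w'}+m\log\frac{1+w/\rho}{1-w/\rho}=\Gamma(\rho-w)-\Gamma(-\rho-w). \tag{5.6}$$
This ordinary differential equation does not contain the direction $y$. Substitute $w=\sum_{j\ge2}w_j\rho^j$ and compare the coefficients of $\rho^{j-1}$. We find that $(4j+2m)w_j$ is a polynomial in $w_2,\ldots,w_{j-1}$, with coefficients determined by $m$ and $\Gamma$. By induction, no $w_j$ depends on $y$.

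Since $\phi$ is analytic, it is invariant under the orthogonal group near the origin. The same holds for its Legendre transform $\psi$. A moment generating function near the origin determines the distribution, so $\mu$ is invariant. This completes the proof of Theorem 5.1. ∎

### 5.5 No finite order is sufficient

Condition (i) of Theorem 5.1 cannot be replaced by any single value of $q$. Let $\chi$ be a smooth function of compact support on $R^n$ which is not radial. Let $\mu$ have the density
$$(2\pi)^{-n/2}e^{-|x|^2/2}+\delta\,(\nabla^2-1)^{q+2}\chi(x),$$
where $\delta\ne0$ is small enough to keep it positive. Then A1 and A2 hold, and
$$e^{\psi(\theta)}=e^{|\theta|^2/2}+\delta\,(|\theta|^2-1)^{q+2}\int e^{\theta\cdot x}\chi(x)\,dx.$$

On $M=\{|\theta|=1\}$, the cumulants up to order $q+1$ are those of the normal model. The Edgeworth term $f_p$ involves only cumulants up to order $p+2$. By Lemma 2.1, $|x|-1$ is therefore ancillary of order $q$.

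If this pair were spherical, the symmetry would preserve $M$, so $\psi$ would be a radial function plus a linear function. The linear function would vanish, because $\psi$ is constant on $M$. This would make $\chi$ radial, contrary to its choice.

Compactness is also needed in Theorem 5.1, as the hyperbola of the Nile problem shows. We have not classified the noncompact hypersurfaces which attain all orders, nor the models with $n-m\ge2$ which have a full fixed statistic of order greater than three.
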